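# Overfitted diffusion models generate in miniature: benign overfitting up to scale in the lazy regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy diffusion model trained far beyond its optimal stopping time appears to forget its data: at each fixed noise level, its score at test points approaches that of pure noise. We ask what such a model generates when the sampler is run down to zero noise. We consider inner-product kernels, $n\asymp d$ samples, and any polynomial training time $\mathsf t\gg d$. The outputs gather near a single point, in a Gaussian cloud whose covariance is asymptotically
$$m_1\,\frac d{\mathsf t}\,\Big(I+\frac{\widehat\Sigma}{\gamma}\Big).$$
Here $\widehat\Sigma$ is the sample covariance, $\gamma$ is the self-induced ridge of supervised kernel interpolation, and $m_1=0.7475\ldots$ is Rényi's parking constant. Further training therefore changes the size of the generated law but not its shape, and normalizing the outputs makes overfitting benign. Among the power-law loss weightings we study, only the standard noise-prediction loss reproduces this shape. The shape even survives memorization: as $\mathsf t\to\infty$, the error with which a typical training point is copied has essentially the same Gaussian law.

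## 1 Introduction

A diffusion model turns $n$ samples in $\mathbb R^d$ into a sampler in two steps [HJA20, SSK+21]. It fits a denoiser at every noise level, and then follows a reverse-time SDE driven by these denoisers. The first step is least-squares regression, where overparameterized models often tolerate overfitting. Recent work indicates that diffusion models do not [FDDS26, UBBM26a].

Latourelle-Vigeant, Chewi, Pooladian, Sous and Misiakiewicz [LCP+26] describe this failure for gradient flow with an inner-product kernel when $n\asymp d$. They find three phases. At training times $\mathsf t\asymp d$ (Phase I), the model learns the covariance of the data. At longer polynomial times (Phase II), the training loss vanishes and the test-time score loses its dependence on the covariance. As $\mathsf t\to\infty$ (Phase III), the model memorizes.

The Phase II score is that of pure noise, which sends every trajectory to the origin. This description holds at a fixed noise level, however, and a sampler passes through all noise levels. We therefore ask: *when an overfitted sampler collapses, what is the shape of the collapse?*

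### 1.1 A lesson from supervised learning

Let $X=[x_1,\dots,x_n]$ and $\widehat\Sigma=XX^{\mathsf T}/n$. When $n\asymp d$, the nonlinear part of an inner-product kernel adds approximately a multiple of the identity to the kernel matrix [EK10]. Kernel interpolation then predicts like linear ridge regression, with $\widehat\Sigma+\gamma I$ in place of $\widehat\Sigma$ [LR20, GMMM21]. This *self-induced ridge* $\gamma$ is what keeps interpolation stable.

For denoising at noise variance $\sigma^2=1-\rho^2$ with penalty $\kappa$, the linearized model of [LCP+26, Section 3.1] gives the score
$$u\mapsto-\Big[\sigma^2I+\kappa\Big(I+\frac{\rho^2\widehat\Sigma}{\kappa+\gamma_\rho}\Big)\Big]^{-1}u,$$
where $\gamma_\rho\to\gamma$ as $\rho\to1$. If $\kappa\to0$ with $\sigma$ fixed, $\widehat\Sigma$ disappears. If instead $\sigma^2\asymp\kappa\to0$, the formula becomes the noisy score of $\mathcal N(0,\kappa(I+\widehat\Sigma/\gamma))$. This suggests that training moves the covariance to smaller scales. We prove that it does, for the nonlinear model and at training times far beyond the reach of kernel linearization.

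### 1.2 Summary of main results

**The miniature.** Throughout Phase II, the output magnified by $\sqrt{\mathsf t/d}$ is close to $\mathcal N(0,m_1\Gamma)$, where $\Gamma\approx I+\widehat\Sigma/\gamma$ does not depend on $\mathsf t$ (Theorem 1). The approximation holds in total variation once $\mathsf t\gg d^2$.

**Benign overfitting up to scale.** Normalized outputs follow a Gaussian law with a linear shrinkage covariance. For Gaussian data, their squared Wasserstein error per coordinate is $O(d/n)$, although the training objective vanishes (Corollary 1).

**The role of the loss weighting.** Multiplying the noise-prediction loss by $\sigma^{2p-2}$ replaces $\Gamma$ by $\Gamma^{1/p}$. The standard choice $p=1$ is the one that leaves the spectrum undistorted.

**Persistence under memorization.** In Phase III, the sampler returns a training point plus a small Gaussian error. On average over training points, the law of this error is within $O(\log^2d)$ of the same miniature in unnormalized KL divergence (Theorem 2).

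### 1.3 Related work

The closest work is [LCP+26], from which we take the model and the construction of localized bumps. Its analysis of the sampler (Theorems 4 and 5 there) stops at a fixed positive noise level. It also requires $\mathsf t\le d^{1+c}$ with $c<1/6$, and a kernel without terms of degree two, three or four. We reach zero noise, cover all polynomial training times as well as the infinite-time limit, and allow constant, cubic and quartic terms.

Farghly et al. [FDDS26] prove that small empirical and population score losses cannot coexist without exponentially many samples. Urfin et al. [UBBM26a, UBBM26b] trace the harm of overfitting to a persistent bias of the score and to slow modes of the kernel Gram matrix. Our results are consistent with these, since the score and the unnormalized samples are both poor here. Slow modes with covariance-dependent rates appear in [LCP+26] and [UBBM26b] as the cause of overfitting. We show that they also determine the generated covariance.

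For linear denoisers, generated covariances have been computed in [WP25, MG25, WZP26]. The gradient flow formulas of [WP25] already involve exponential integrals. Linear denoisers cannot interpolate the objective in general, and they have no self-induced ridge. Collapse onto the training set under the exact empirical score is well known [Pid22, BBDM24]; Theorem 2 describes the first correction to it for a trained score.

Our proofs use the elimination of fast variables from singular perturbation theory [KKO86], and Girsanov comparisons as in [CCL+23].

### 1.4 Notation and organization

We write $\|\cdot\|$ for Euclidean and operator norms, $a\wedge b$ for the minimum, and $\varepsilon:=(\log d)/d$. Constants $C,c>0$ and $O(\cdot)$ depend only on the kernel and the fixed parameters $C_0,T,p,D$ below. The dimension is always large in terms of these. Constants $C_d$ may also depend on $d$ and the training set. Diffusion time is $t$ and training time is $\mathsf t$.

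Section 2 gives the setting, Section 3 describes the learned score, and Section 4 describes the generated law. The proofs are in the appendices.

## 2 Kernel denoising score matching

### 2.1 Training and sampling

Let $\mathcal H$ be the RKHS of the kernel $h(\langle u,u'\rangle/d)$, and put $\rho_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The noise-prediction loss at level $t\in(0,T]$ is
$$\mathcal L_t(\mathbf f)=\frac1{nd}\sum_{i=1}^n\mathbb E\|\mathbf f(\rho_tx_i+\sigma_tz)+z\|^2,\qquad z\sim\mathcal N(0,I).$$
As in [LCP+26], each level has its own model $\widehat{\mathbf f}_t\in\mathcal H^d$. It is obtained by running gradient flow on $\frac d2\mathcal L_t$ from zero for a time $\mathsf t_t$. We take
$$\mathsf t_t=\mathsf t\,\sigma_t^{2p-2},\qquad p>1/2,$$
which amounts to weighting $\mathcal L_t$ by $\sigma_t^{2p-2}$. In the standard case $p=1$, all levels are trained for the same time.

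Set $\mathbf F_t=\sigma_t\widehat{\mathbf f}_t$, so that the learned score is $\mathbf F_t/\sigma_t^2$. The sampler runs from $T$ down to $0$:
$$d\widehat x_t=\big(\widehat x_t+2\sigma_t^{-2}\mathbf F_t(\widehat x_t)\big)|dt|+\sqrt2\,dB_t,\qquad\widehat x_T\sim\mathcal N(0,I).\tag{1}$$
The notation $|dt|$ indicates that time decreases. Exploding trajectories are sent to a cemetery state. Laws of the sampler are always conditional on $X$.

### 2.2 Assumptions

**Assumption 1 (Regular training set).** For a constant $C_0$ and all $i\ne j$,
$$C_0^{-1}\le n/d\le C_0,\qquad\|X\|^2\le C_0d,\qquad\|x_i\|^2\ge d/C_0,\qquad\langle x_i,x_j\rangle^2\le C_0d\log d.$$

By standard concentration, this holds with probability tending to one in the *i.i.d. setting* of [LCP+26]. There $n/d\to r\in(0,\infty)$, and the samples come from a centered law $\pi_0$ with a bounded log-Sobolev constant and covariance $\Sigma$, where $\tau:=\operatorname{Tr}\Sigma/d$ is bounded below.

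**Assumption 2 (Kernel).** We have $h(s)=\alpha_0+s+\varphi(s)$ with $\varphi(s)=\sum_{k\ge3}\alpha_ks^k$. The coefficients satisfy $0\le\alpha_k\le C_0^{k+1}/k!$, and $\alpha_k>0$ for all large $k$.

An example is $h(s)=e^s-s^2/2$. Both assumptions are in force throughout.

### 2.3 Shape and scale

Let $K=(h(\langle x_i,x_j\rangle/d))_{ij}$ be the kernel matrix of the clean data, and let $G=K-X^{\mathsf T}X/d$. Define
$$\Gamma:=I+\frac1dXG^{-1}X^{\mathsf T},\qquad\text{so that}\qquad\Gamma^{-1}=I-\frac1dXK^{-1}X^{\mathsf T}\tag{2}$$
by the Woodbury identity. Lemma 1 gives $G\succeq cI$, and hence $I\preceq\Gamma\preceq CI$.

This matrix has a supervised meaning. The minimum-norm interpolant of the labels $\langle w,x_i\rangle$ has linear coefficient $XK^{-1}X^{\mathsf T}w/d$. Thus $\Gamma^{-1}w$ is the part of $w$ that interpolation misses.

In the i.i.d. setting, $\Gamma$ equals $I+\widehat\Sigma/\gamma$ up to $o(1)$ and a bounded rank-one term, where $\gamma:=d\varphi(\tau)/n$.

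Finally, define
$$\ell:=(d/\mathsf t)^{1/p},\qquad\theta_t:=\frac{\sigma_t^2\mathsf t_t}d=\Big(\frac{\sigma_t^2}\ell\Big)^p,\qquad m_p:=\int_0^\infty\exp\Big(-2\int_0^y\frac{1-e^{-s^p}}s\,ds\Big)dy.$$
The integral $m_1=0.7475\ldots$ is the limiting coverage in Rényi's random parking problem [Rén58].

## 3 The learned score at small noise

The quantity $\theta_t$ measures how far training has progressed at level $t$.

**Proposition 1 (Norm and loss).** Let $d\le\mathsf t\le d^D$. For all $t\in(0,T]$ and all unit vectors $v$,
$$\|\langle v,\mathbf F_t\rangle\|_{\mathcal H}\le C\sqrt d\,(1\wedge\theta_t),\qquad\mathcal L_t(\widehat{\mathbf f}_t)\le C(1\wedge\theta_t^{-1}).$$

All levels with $\sigma_t^2\gg\ell$ are therefore overfitted. The next result describes the remaining thin layer.

**Proposition 2 (The small-noise profile).** There is a constant $\sigma_*>0$ such that, for $d\le\mathsf t\le d^D$, $\sigma_t\le\sigma_*$ and $\|u\|^2\le d$,
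$$\big\|\nabla\mathbf F_t(u)+I-e^{-\theta_t\Gamma^{-1}}\big\|\le C\Big[\sigma_t^2+(\varepsilon\theta_t\wedge\sqrt\varepsilon)+(1\wedge\theta_t)\frac{\|u\|^2}d\Big].$$
Moreover $\|\mathbf F_t(0)\|\le C[\sigma_t^2+(1\wedge\theta_t)]$.

At small noise, the loss asks $\mathbf F_t$ to vanish at the data. With the much smaller weight $\sigma_t^2$, it also asks for the Jacobian there to be $-I$. The first requirement acts as a constraint. Every linear function the model learns must be cancelled at the data by bumps, and the combined squared norm of a slope $w$ and its bumps is $d\,w^{\mathsf T}\Gamma w$. The slope therefore relaxes at rate $\Gamma^{-1}$.

## 4 Generation: the shape of the collapse

### 4.1 Phase II: the miniature

**Theorem 1 (Generation in miniature).** Fix $T>0$, $p>1/2$ and $D>1$. There is a constant $C$ such that the following holds whenever $Cd\le\mathsf t\le d^D$. Put
$$\delta:=\sqrt{d\ell}+d^{-1/(5p)}.$$
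There is a vector $\mu$ determined by the trained model, with $\|\mu\|\le C$ and with $\mu=0$ if $h(0)=0$, such that:

(a) The sampler can be coupled with $\xi\sim\mathcal N(0,m_p\Gamma^{1/p})$ so that, with probability at least $1-Cd^{-1/2}$,
$$\|\ell^{-1/2}(\widehat x_0-\mu)-\xi\|\le C\delta.$$

(b) $\operatorname{TV}\big(\operatorname{Law}(\widehat x_0),\ \mathcal N(\mu,\ m_p\,\ell\,\Gamma^{1/p})\big)\le C\delta$.

The proof is in Appendix C. Since $\|\xi\|\asymp\sqrt d$, the relative error in (a) vanishes whenever $\mathsf t/d\to\infty$. Once $\mathsf t\gg d^{1+p}$, the absolute error and the total variation distance vanish as well. The center $\mu$ is the endpoint of a noiseless trajectory of (1).

Above noise variance $\ell$, the sampler contracts all directions equally. Along an eigenvector of $\Gamma$ with eigenvalue $\lambda$, the contraction switches off when $\theta_t\approx\lambda$. The variance left at that moment is of order $\ell\lambda^{1/p}$, and $m_p$ accounts for the gradual switch.

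### 4.2 Benign overfitting up to scale

The loss of scale can be repaired without knowing the training time. Define
$$\widetilde x:=\sqrt{\operatorname{Tr}\widehat\Sigma}\;\frac{\widehat x_0-\mu}{\|\widehat x_0-\mu\|},\qquad\Sigma_\gamma:=\frac\tau{\tau+\gamma}(\widehat\Sigma+\gamma I),$$
with $\widetilde x=0$ when the first expression is undefined.

**Corollary 1.** In the i.i.d. setting, let $p=1$, $\mathsf t/d\to\infty$ and $\mathsf t\le d^D$. Then, in probability,
$$\int_0^T\mathcal L_t(\widehat{\mathbf f}_t)\,dt\to0,\qquad\frac1dW_2^2\big(\operatorname{Law}(\widetilde x),\mathcal N(0,\Sigma_\gamma)\big)\to0.$$
If also $r\ge1$ and $\pi_0=\mathcal N(0,\Sigma)$ with $\Sigma\succeq cI$, then
$$\frac1dW_2^2\big(\operatorname{Law}(\widetilde x),\pi_0\big)\le\frac{C}r+o_{\mathbb P}(1),$$
with $C$ independent of $r$.

Thus the self-induced regularization does act as a ridge, on the generated covariance. The matrix $\Sigma_\gamma$ is a linear shrinkage estimator in the sense of [Haf80, LW04]. With $k=d\varphi(\tau)/\tau$, it equals $(n\widehat\Sigma+k\tau I)/(n+k)$. The kernel's nonlinearity therefore plays the role of $k$ isotropic prior observations.

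### 4.3 Phase III: a miniature around each copy

We now fix the training set and let $\mathsf t\to\infty$. Let $\varpi_i$ be the posterior probability of component $i$ in the mixture
$$\widehat\pi_T,\qquad\text{where}\quad\widehat\pi_t:=\frac1n\sum_j\mathcal N(\rho_tx_j,\sigma_t^2I),$$
averaged over an observation drawn from $\mathcal N(0,I)$. These weights tend to $1/n$ as $T\to\infty$.

**Theorem 2 (The copying error).** Fix a sufficiently large $d$, the training set, $T>0$ and $p>1/2$. There are positive definite matrices $\Gamma_{i,\mathsf t}$ such that
$$\lim_{\mathsf t\to\infty}\operatorname{TV}\Big(\operatorname{Law}(\widehat x_0),\ \sum_{i=1}^n\varpi_i\,\mathcal N(x_i,\ell\,\Gamma_{i,\mathsf t})\Big)=0$$
and
$$\limsup_{\mathsf t\to\infty}\frac1n\sum_{i=1}^n\operatorname{KL}\big(\mathcal N(0,m_p\Gamma^{1/p})\,\big\|\,\mathcal N(0,\Gamma_{i,\mathsf t})\big)\le C\log^2d.$$
Neither $C$ nor the required size of $d$ depends on $T$.

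The proof is in Appendix D. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Gamma_{i,\mathsf t}$ relative to $m_p\Gamma^{1/p}$. The divergence equals $\frac12\sum_j(\lambda_j^{-1}-1+\log\lambda_j)$. So for $\eta\in(0,1)$, on average over $i$, only $O(\eta^{-2}\log^2d)$ of these eigenvalues lie outside $[1-\eta,1+\eta]$. In all but a few directions, repeated copies of one typical training point reveal the shrunk covariance of the entire training set.

## 5 Conclusion and future directions

In both overfitted phases, a lazy diffusion model retains the covariance of its data at noise variance of order $d/\mathsf t$ (for $p=1$). The loss is not small at these levels, but their share of the objective vanishes, and an analysis at fixed noise does not see them. They nevertheless determine the law of the output around its center.

Three questions remain.

1. *Intermediate times.* We do not treat the transition between polynomial times and $\mathsf t\to\infty$.
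2. *Other models.* We assume $h''(0)=0$ and a separate model at each noise level. Sharing parameters across levels may change the layer.
3. *Discretization.* Our results concern the exact SDE. A numerical sampler must resolve noise variances of order $\ell$ to see the miniature.

## A Technical preliminaries

Fix a noise level $(\rho,\sigma)$ and a unit vector $v$. Write $u_i=\rho x_i+\sigma z$ and $s_{ij}=\langle x_i,x_j\rangle/d$. By linearity, $\langle v,\mathbf F_t\rangle$ is the value at time $\mathsf t_t$ of the flow
$$\partial_{\mathsf s}F_{\mathsf s}=-\tfrac12\nabla Q(F_{\mathsf s}),\qquad F_0=0,\qquad Q(F):=\frac1n\sum_i\mathbb E\big(F(u_i)+\sigma\langle v,z\rangle\big)^2.\tag{3}$$

The power series of $h$ gives an orthogonal decomposition of each $F\in\mathcal H$ (compare [LCP+26, Appendix B.3]):
$$F=\beta+\langle w,\cdot\rangle+g,\qquad g(u)=\sum_{k\ge3}\sqrt{\alpha_k/d^k}\,\langle W_k,u^{\otimes k}\rangle.$$
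The tensors $W_k$ are symmetric, and $\|F\|_{\mathcal H}^2=\beta^2/\alpha_0+d\|w\|^2+\sum_k\|W_k\|_{\mathrm F}^2$. Terms with $\alpha_k=0$ are absent. By Cauchy–Schwarz, $F$ and its first two derivatives are bounded by $C_d\|F\|_{\mathcal H}e^{C\|u\|^2/d}$. This justifies the Gaussian integrations below.

Let $P$ be the projection $F\mapsto g$. Define the mean values and the mean gradient,
$$\mathcal VF=n^{-1/2}(\mathbb EF(u_i))_{i\le n}\in\mathbb R^n,\qquad\mathcal DF=\frac1n\sum_i\mathbb E\nabla F(u_i)\in\mathbb R^d.$$

**Lemma 1.** The following hold uniformly in the noise level.

(a) For $g\in P\mathcal H$ and $\|u\|^2\le Rd$,
$$\frac1n\sum_i\mathbb E\|\nabla g(u_i)\|^2\le\frac{C\varepsilon}d\|g\|_{\mathcal H}^2,\qquad\|\nabla g(u)\|\le C_R\frac{\|u\|^2}d\,\frac{\|g\|_{\mathcal H}}{\sqrt d}.$$

(b) We have $G\succeq cI$, $\ \|\mathcal VP\|+\|\mathcal D\|\le Cd^{-1/2}$, and $\|d\mathcal DP\mathcal D^*\|+\|d\mathcal DP\mathcal V^*\|\le C\varepsilon$. In operator norm,
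$$d\mathcal V\mathcal V^*=\tfrac dnK+O(\sigma^2),\qquad d\mathcal D\mathcal V^*=n^{-1/2}X+O(\sigma^2+\varepsilon),\qquad d\mathcal D\mathcal D^*=I+O(\varepsilon).$$

(c) There is an operator $\mathcal R=P\mathcal RP\succeq0$ with $\|\mathcal R\|\le C\sigma^2\varepsilon/d$ such that
$$Q(F)=\|\mathcal VF\|^2+\sigma^2\|\mathcal DF+v\|^2+\langle F,\mathcal RF\rangle_{\mathcal H}.$$

*Proof.* Let $z'$ be an independent copy of $z$, and put $\omega_{ij}=\langle u_i,\rho x_j+\sigma z'\rangle/d$. The variable $\omega_{ij}-\rho^2s_{ij}$ is centered, with $L^q$ norm at most $C_q\sigma/\sqrt d$. Also $|\omega_{ij}|\le C+(\|z\|^2+\|z'\|^2)/d$, so each fixed exponential moment of $\omega_{ij}$ is bounded.

Suppose that $|\chi(s)|\le Cs^2e^{C|s|}$. Then $\|\chi(\omega_{ij})\|_{L^2}$ is at most $C\varepsilon$ for $i\ne j$ and at most $C$ for $i=j$. Hence
$$\max_i\frac1n\sum_j\|\chi(\omega_{ij})\|_{L^2}\le C\varepsilon.\tag{4}$$

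(a) Take $\chi(s)=\sum_{k\ge3}k^2\alpha_ks^{k-1}$, and let $\|\cdot\|_\chi$ be the RKHS norm of the kernel $\chi(\langle u,u'\rangle/d)$. Differentiating the series for $g$ gives $\sum_{a\le d}\|\partial_ag\|_\chi^2=\|g\|_{\mathcal H}^2/d$.

Consider the integral operator of this kernel on $L^2$ of $(i,z)$, with $i$ uniform. Its $(i,j)$ block has norm at most $\|\chi(\omega_{ij})\|_{L^2}/n$. By (4) and Schur's test, the operator has norm at most $C\varepsilon$. This is the squared norm of the embedding of the RKHS into $L^2$, which proves the first bound. The second follows from $\|\nabla g(u)\|^2\le\chi(\|u\|^2/d)\|g\|_{\mathcal H}^2/d$.

(b) The matrix $(\varphi(s_{ij}))$ has diagonal entries in $[c,C]$ and absolute off-diagonal row sums $O(n\varepsilon^{3/2})=o(1)$. Its spectrum is thus bounded above and away from zero, and $G\succeq cI$.

A second-order Taylor expansion gives $|\mathbb E\varphi(\omega_{ij})-\varphi(\rho^2s_{ij})|\le C\sigma^2/d$. Also $|\varphi(\rho^2s_{ij})-\varphi(s_{ij})|\le C\sigma^2|s_{ij}|^3$. Summing over rows,
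$$n\mathcal VP\mathcal V^*=(\mathbb E\varphi(\omega_{ij}))=(\varphi(s_{ij}))+O(\sigma^2).$$
This bounds $\mathcal VP$. Adding $\alpha_0\mathbf 1\mathbf 1^{\mathsf T}+\rho^2X^{\mathsf T}X/d$ gives the formula for $\mathcal V\mathcal V^*$.

Part (a) bounds $d\mathcal DP\mathcal D^*$. Put $\psi_i(z)=n^{-1}\sum_j\mathbb E_{z'}\varphi'(\omega_{ij})$, so that $\|\psi_i\|_{L^2}\le C\varepsilon$ by (4). Column $i$ of $d\mathcal DP\mathcal V^*$ is
$$n^{-1/2}\mathbb E[\psi_iu_i]=n^{-1/2}\rho\,x_i\,\mathbb E\psi_i+n^{-1/2}\sigma\,\mathbb E[\psi_iz].$$
The first terms form a matrix of norm at most $C\varepsilon\|X\|/\sqrt n$. The second terms form a matrix of Frobenius norm at most $C\varepsilon$, because $\|\mathbb E[\psi_iz]\|\le\|\psi_i\|_{L^2}$. The remaining claims follow from
$$d\mathcal D\mathcal V^*=\rho n^{-1/2}X+d\mathcal DP\mathcal V^*,\qquad d\mathcal D\mathcal D^*=I+d\mathcal DP\mathcal D^*.$$

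(c) Decompose the residual $F(u_i)+\sigma\langle v,z\rangle$ orthogonally into a function of $i$, a linear function of $z$ that does not depend on $i$, and a remainder. By Gaussian integration by parts, the first two parts are $\mathbb EF(u_i)$ and $\sigma\langle\mathcal DF+v,z\rangle$. The remainder depends only on $g$, and does so linearly. Its squared norm is at most $n^{-1}\sum_i\operatorname{Var}g(u_i)$. The Gaussian Poincaré inequality and (a) finish the proof. ∎

The first part of the next lemma is [LCP+26, Proposition 3], with the norm bound sharpened to a constant multiple of $d$.

**Lemma 2 (Interpolants).**

(a) For fixed $D'$ and $\rho\ge\rho_T$, some $F^\circ\in\mathcal H$ has $\|F^\circ\|_{\mathcal H}^2\le C_{D'}d$ and $Q(F^\circ)\le d^{-D'}$.

(b) Some $F^\bullet\in\mathcal H$ has $\|F^\bullet\|_{\mathcal H}^2\le Cd$ and $Q(F^\bullet)\le C_d\sigma^4$ at every noise level. The constants do not depend on $T$.

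*Proof.* (a) Choose $N\ge8$ with $\alpha_k>0$ for all $k\ge N$. Let $q(s)=\sum_kq_ks^k$ be the multiple of $\int_0^s(r(1-r))^{N-1}dr$ with $q(1)=1$. Then $q$ vanishes to order $N$ at $0$, and $q-1$ vanishes to order $N$ at $1$. Put
$$\phi_j(u)=q\Big(\frac{\langle u,x_j\rangle}{\rho\|x_j\|^2}\Big),\qquad F^\circ=-\langle v,\cdot\rangle+\rho\sum_j\langle v,x_j\rangle\phi_j.$$
For $b\in\mathbb R^n$, the row-sum bound gives
$$\Big\|\sum_jb_j\phi_j\Big\|_{\mathcal H}^2=\sum_{k=N}^{2N-1}\frac{q_k^2}{\alpha_k}\sum_{i,j}b_ib_j\Big(\frac{s_{ij}}{\rho^2s_{ii}s_{jj}}\Big)^k\le C\|b\|^2.$$
Since $\|X^{\mathsf T}v\|^2\le Cd$, the norm bound follows.

The residual of $F^\circ$ at $u_i$ is $\rho\sum_j\langle v,x_j\rangle(\phi_j(u_i)-\mathbf 1_{i=j})$. Each bracket has $L^2$ norm at most $C\varepsilon^{N/2}$. Hence $Q(F^\circ)\le Cd^2\varepsilon^N$, and it suffices to take $N$ large.

(b) Use the same construction with $\rho=1$. Define
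$$\mathcal JF=(F(x_i),\nabla F(x_i))_{i\le n},\qquad\mathcal E\big((b_i,w_i)_i\big)=\sum_i\big(b_i+\langle w_i,\cdot-x_i\rangle\big)\phi_i.$$
We have $\phi_i(x_i)=1$ and $\nabla\phi_i(x_i)=0$. For $j\ne i$, we have $|\phi_i(x_j)|+\|\nabla\phi_i(x_j)\|\le C\varepsilon^{(N-1)/2}$. Therefore
$$\|\mathcal J\mathcal E-I\|\le Cd^{3/2}\varepsilon^{(N-1)/2}=o(1).$$
The tensor formula for the norm gives $\|\langle w,\cdot\rangle\phi_i\|_{\mathcal H}\le C\sqrt d\,\|w\|$, so $\|\mathcal E\|\le Cd$.

The defect $e:=\mathcal JF^\circ-(0,-v)_i$ equals $(\mathcal J\mathcal E-I)(\langle v,x_i\rangle,0)_i$. Set $F^\bullet=F^\circ-\mathcal E(\mathcal J\mathcal E)^{-1}e$. The correction has norm at most $Cd^3\varepsilon^{(N-1)/2}\le1$. The polynomial $F^\bullet$ has value $0$ and gradient $-v$ at every $x_i$. Taylor's theorem and $1-\rho\le\sigma^2$ give $Q(F^\bullet)\le C_d\sigma^4$. ∎

We also use two standard facts from stochastic calculus.

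**(G)** Consider two diffusions with unit noise, the same initial law, and drifts $b,b'$ that are locally Lipschitz with time-integrable constants. If the first does not explode, the KL divergence of its path law from that of the second is at most $\frac12\mathbb E\int\|b-b'\|^2$, computed along the first. This is Girsanov's theorem with localization, as in [LCP+26, Appendix G.3]. Likewise, adding an adapted drift of energy at most $E$ to a Brownian motion changes its law by at most $E/2$ in KL divergence.

**(M)** A continuous centered Gaussian martingale $N$ in $\mathbb R^d$ with terminal covariance at most $s^2I$ satisfies $\sup\|N\|\le4s\sqrt d$ with probability at least $1-e^{-d}$. This is Doob's inequality for $\exp(\|N\|^2/(4s^2))$.

## B Proofs of the score estimates

By convexity, $\partial_{\mathsf s}\|F_{\mathsf s}-F'\|_{\mathcal H}^2\le Q(F')-Q(F_{\mathsf s})$ for every $F'\in\mathcal H$. Since the loss decreases along the flow,
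$$\|F_{\mathsf s}-F'\|_{\mathcal H}^2+\mathsf s\,Q(F_{\mathsf s})\le\|F'\|_{\mathcal H}^2+\mathsf s\,Q(F').\tag{5}$$
The speed of the flow also decreases, and it starts at $\sigma^2\|\mathcal D^*v\|$. Thus, with $\theta=\theta_t$,
$$\|F_{\mathsf s}\|_{\mathcal H}\le C\sqrt d\,\theta,\qquad Q(F_{\mathsf s})\le\sigma^2\qquad(\mathsf s\le\mathsf t_t).\tag{6}$$
In particular, the learned score and its local Lipschitz constants are $O_{d,\mathsf t}(t^{p-1})$ on bounded sets. So (1) is well posed down to $t=0$, up to explosion.

**Proof of Proposition 1.** If $\theta\le1$, use (6). If $\theta>1$, then $\sigma^2>\ell$ and $\mathsf t_t\le\mathsf t/\ell\le d^{3D}$. In that case apply (5) with $F'=F^\circ$ and $D'=3D$. Both cases give
$$\sup_{\mathsf s\le\mathsf t_t}\|F_{\mathsf s}\|_{\mathcal H}\le C\sqrt d\,(1\wedge\theta),\qquad Q(F_{\mathsf t_t})\le C\sigma^2(1\wedge\theta^{-1}).\tag{7}$$
Finally, $\mathcal L_t$ is the average of $Q/\sigma^2$ as $v$ runs over an orthonormal basis. ∎

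The next lemma is the main estimate. It places no upper bound on the training time.

**Lemma 3 (Slow dynamics).** There is a constant $\sigma_*>0$ with the following property. Suppose that $\sigma\le\sigma_*$ and $\sup_{\mathsf s\le\mathsf t_t}\|F_{\mathsf s}\|_{\mathcal H}\le C_1\sqrt d$. Then $F=F_{\mathsf t_t}$ satisfies
$$\|\mathcal VF\|\le C\sigma^2,\qquad\|\mathcal DPF\|\le C(\varepsilon\theta\wedge\sqrt\varepsilon),$$
$$\|\mathcal DF+v-e^{-\theta\Gamma^{-1}}v\|\le C\sigma^2+C\varepsilon(1\wedge\theta),$$
where $C$ may depend on $C_1$.

*Proof.* Let dots denote derivatives in $\mathsf s/d$. Put $a=\mathcal VF_{\mathsf s}$ and $b=\mathcal DF_{\mathsf s}+v$. Also put $M_{11}=d\mathcal V\mathcal V^*$, $M_{21}=M_{12}^{\mathsf T}=d\mathcal D\mathcal V^*$ and $M_{22}=d\mathcal D\mathcal D^*$. By Lemma 1(c),
$$\dot F=-d(\mathcal V^*a+\sigma^2\mathcal D^*b+\mathcal RF).$$
The vector $d\mathcal RF$ lies in $P\mathcal H$ and has norm $O(\sigma^2\varepsilon\sqrt d)$. Lemma 1(b) then gives
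$$\dot a=-M_{11}a-\sigma^2M_{12}b+O(\sigma^2\varepsilon),\qquad\dot b=-M_{21}a-\sigma^2M_{22}b+O(\sigma^2\varepsilon).$$

Choose $\sigma_*$ so that $M_{11}\succeq cI$. Since $Q\le\sigma^2$, we have $\|b\|\le1$. As $a$ starts at zero, the first equation gives $\|a\|\le C\sigma^2$ throughout.

Now set $\tilde b=b-M_{21}M_{11}^{-1}a$. By Lemma 1(b) and (2),
$$M_{22}-M_{21}M_{11}^{-1}M_{12}=\Gamma^{-1}+O(\sigma^2+\varepsilon).$$
The terms in $a$ cancel in the equation for $\tilde b$. Using $b-\tilde b=O(\sigma^2)$, we obtain
$$\dot{\tilde b}=-\sigma^2\Gamma^{-1}\tilde b+O\big(\sigma^2(\sigma^2+\varepsilon)\big),\qquad\tilde b(0)=v.$$
Since $\Gamma^{-1}\succeq cI$, variation of constants gives $\|\tilde b-e^{-\theta\Gamma^{-1}}v\|\le C(\sigma^2+\varepsilon)(1\wedge\theta)$ at the final time. This proves the last bound.

Finally, Lemma 1(b) shows that each of the three terms of $\mathcal DP\dot F$ is $O(\sigma^2\varepsilon)$. Integration gives $\|\mathcal DPF\|\le C\varepsilon\theta$. Lemma 1(a) gives the alternative bound $C\sqrt\varepsilon$. ∎

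**Proof of Proposition 2.** By (7), Lemma 3 applies. Write
$$\nabla F(u)=\mathcal DF-\mathcal DPF+\nabla g(u).$$
Estimate the first two terms by Lemma 3, and the last by Lemma 1(a) and (7). Taking the supremum over $v$ gives the Jacobian bound.

For the value at zero, let $\bar x=X\mathbf 1/n$, so that $\|\bar x\|\le C$. Averaging $F(u_i)$ over $i$ and $z$ gives $\beta=n^{-1/2}\mathbf 1^{\mathsf T}(\mathcal VF-\mathcal VPF)-\rho\langle w,\bar x\rangle$. Hence, at every noise level,
$$|F(0)|\le\|\mathcal VF\|+C\|F\|_{\mathcal H}/\sqrt d.\tag{8}$$
Lemma 3 and (7) complete the proof. ∎

## C The reverse process at polynomial times

### C.1 The limiting process

Put $\nu=e^{2t}-1$, $U_\nu=\widehat x_t/\rho_t$ and $\mathbf H_\nu(U)=\mathbf F_t(\rho_tU)/\rho_t$. Equation (1) becomes
$$dU_\nu=\nu^{-1}\mathbf H_\nu(U_\nu)|d\nu|+dB_\nu,\tag{9}$$
started from $\mathcal N(0,(1+\nu_T)I)$ at $\nu_T=e^{2T}-1$. We use the magnified time $y=\nu/\ell$, for which $\theta_t=(\rho_t^2y)^p$. Define
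$$A(y)=I-e^{-y^p\Gamma^{-1}},\qquad\Phi(y,s)=\exp\Big(-\int_y^sA(r)\frac{dr}r\Big),\qquad\bar Y_y=\int_y^\infty\Phi(y,s)\,dB_s.$$
Here $B$ is the rescaled Brownian motion of (9), extended independently to large $y$. The process $\bar Y$ solves $d\bar Y=-y^{-1}A(y)\bar Y|dy|+dB$.

The function $(1-e^{-cr^p})/r-1/(1+r)$ is integrable on $(0,\infty)$. Therefore
$$\|\Phi(y,s)\|\le C\frac{1+y}{1+s}\quad(y\le s),\qquad\Lambda(y):=\operatorname{Cov}\bar Y_y\preceq C(1+y)I.\tag{10}$$
On an eigenspace of $\Gamma$ with eigenvalue $\lambda$, rescale both integration variables in $\Lambda(0)=\int_0^\infty\Phi(0,s)^2ds$ by $\lambda^{1/p}$. This gives
$$\Lambda(0)=m_p\Gamma^{1/p}.$$
We also record that, for $\sigma_t\le\sigma_*$,
$$\|I-e^{-\theta_t\Gamma^{-1}}-A(y)\|\le\rho_t^{-2p}-1\le C\ell y.\tag{11}$$

### C.2 Proof of Theorem 1

Let $\nu_1\le\min(1,\nu_T,\nu_T^2,\sigma_*^2)$ be a small constant, to be fixed in Steps 2 and 3. Put $y_1=\nu_1/\ell$. Only the constants $C'$ may depend on $\nu_1$ until it is fixed. The hypothesis $\mathsf t\ge Cd$ lets us take $\ell$ small in terms of $\nu_1$; in particular $y_1\ge1$.

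**Step 1: reaching small noise.** We show that, with probability at least $1-C'd^{-1/2}$,
$$\|U_{\nu_1}\|\le3\sqrt{d\nu_1}.\tag{12}$$

Let $U^0$ solve (9) with $\mathbf H_\nu(U)$ replaced by $-U$, using the same initial point and noise. Then $U^0_\nu/\nu$ is a Gaussian martingale in decreasing $\nu$, and $U^0_\nu\sim\mathcal N(0,(\nu+\nu^2/\nu_T^2)I)$. By (M) and a chi-square bound, outside an event of probability $Ce^{-cd}$,
$$\sup_{\nu\ge\nu_1}\|U^0_\nu\|\le C'\sqrt d,\qquad\|U^0_{\nu_1}\|\le2\sqrt{d\nu_1}.$$

Write $\mathbf F_t(u)=\mathbf F_t(0)+W_tu+\mathbf g_t(u)$. For $\nu\ge\nu_1$, Lemma 1 together with (7) and (8) gives
$$\|\mathbf F_t(0)\|\le C,\qquad\|W_t+I\|\le C(\theta_t^{-1/2}+\sqrt\varepsilon)\le C'(\ell^{p/2}+\sqrt\varepsilon).$$
By Lemma 1(a) and (7), $\mathbf H_\nu$ is $C'$-Lipschitz on the ball of radius $(C'+1)\sqrt d$, after enlarging the Lipschitz constant if necessary.

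Let $u,u'$ be independent copies of $\rho_tU^0_\nu$. Bounding an integral operator by its Hilbert–Schmidt norm gives
$$\mathbb Eg(u)^2\le\|g\|_{\mathcal H}^2\,\|\varphi(\langle u,u'\rangle/d)\|_{L^2}\le Cd^{-3/2}\|g\|_{\mathcal H}^2.$$
Summing over coordinates, $\mathbb E\|\mathbf g_t(\rho_tU^0_\nu)\|^2\le C\sqrt d$.

Until $\|U-U^0\|$ reaches $\sqrt d$, Gronwall's inequality gives
$$\|U_\nu-U^0_\nu\|\le C'\Big(\sqrt d\,\ell^{p/2}+\sqrt{\log d}+\int_{\nu_1}^{\nu_T}\|\mathbf g_t(\rho_tU^0_\nu)\|\,d\nu\Big).$$
The integral has second moment at most $C\sqrt d$. By Markov's inequality, for small $\ell$ the right side is below $\sqrt{d\nu_1}$ with probability at least $1-C'd^{-1/2}$. This proves (12).

**Step 2: the center.** Define
$$\eta(y)=\ell y+\ell(1\wedge y^p)+(\varepsilon y^p\wedge\sqrt\varepsilon).$$
Let $M\ge1$ satisfy $8M^2\nu_1\le1$. For $y\le y_1$, Proposition 2 and (11) give
$$\|\nabla\mathbf H_{\ell y}(U)+A(y)\|\le CM^2\eta(y)\quad\text{if}\quad\|U\|\le\sqrt{\log d}+M\sqrt{d\ell(1+y)}.\tag{13}$$
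They also give $\|\mathbf H_{\ell y}(0)\|\le C[\ell y+(1\wedge y^p)]$.

Let $\mu_y$ solve $d\mu_y=y^{-1}\mathbf H_{\ell y}(\mu_y)|dy|$ with $\mu_{y_1}=0$. While $\|\mu_y\|\le\sqrt{\log d}$, (13) with $M=1$ gives
$$\mathbf H_{\ell y}(\mu_y)=\mathbf H_{\ell y}(0)-A(y)\mu_y+O(\eta(y)\|\mu_y\|).$$
On $[1,y_1]$ we have $A\succeq cI$ and $\eta\le2\nu_1+\sqrt\varepsilon$. For small $\nu_1$ the restoring term dominates the error, so $\|\mu_y\|\le C$ there.

On $[0,1]$, the functions $\|A(y)\|/y$, $\eta(y)/y$ and $\|\mathbf H_{\ell y}(0)\|/y$ have bounded integrals. Gronwall's inequality extends the bound to $y=0$. Set $\mu=\mu_0$. If $h(0)=0$, then $\mathbf H_\nu(0)=0$ and $\mu=0$.

**Step 3: the fluctuations.** The process $Y_y=(U_{\ell y}-\mu_y)/\sqrt\ell$ solves
$$dY=y^{-1}\big(-A(y)Y+\Delta_y(Y)\big)|dy|+dB,$$
where, by (13),
$$\|\Delta_y(Y)\|\le CM^3\eta(y)\sqrt{d(1+y)}\quad\text{if}\quad\|Y\|\le M\sqrt{d(1+y)}.\tag{14}$$

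Cover $[0,y_1]$ by $[0,1]$ and $O(\log d)$ dyadic intervals. On one such interval with right endpoint $s$, the process $\Phi(y,s)^{-1}\bar Y_y$ is a Gaussian martingale, and $\Phi(y,s)^{\pm1}$ are bounded. By (M) and (10), with probability at least $1-Ce^{-cd}$,
$$\|\bar Y_y\|\le C\sqrt{d(1+y)}\qquad\text{for all }y\le y_1.$$

Work on this event and on (12), and take $M>3$. Until $Y$ leaves the region in (14), variation of constants and (10) give
$$\|Y_y-\bar Y_y\|\le C\sqrt d\,(1+y)\Big[y_1^{-1/2}+M^3\int_y^{y_1}\frac{\eta(s)\,ds}{s\sqrt{1+s}}\Big].\tag{15}$$
Since $\eta(s)\le\ell s+(\ell+\sqrt\varepsilon)(1\wedge s^p)$, the integral is at most $C(\nu_1+\sqrt\varepsilon)/\sqrt{1+y}$. Hence
$$\|Y_y\|\le C_2\big[1+M^3(\nu_1+\sqrt\varepsilon)\big]\sqrt{d(1+y)},$$
with $C_2$ independent of $M$ and $\nu_1$. Choose $M=2C_2+4$, and then fix $\nu_1$ so that also $M^3\nu_1\le1/2$. For large $d$, the bound is strictly below $M\sqrt{d(1+y)}$, so $Y$ never leaves the region.

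Splitting at $s=\varepsilon^{-1/(2p)}$ and using $p>1/2$,
$$\int_0^\infty(\varepsilon s^p\wedge\sqrt\varepsilon)\,s^{-3/2}ds\le C\varepsilon^{\frac12+\frac1{4p}}.$$
The other two terms of $\eta$ contribute $O(\sqrt\ell)$ to the integral in (15). We conclude that
$$\sup_{y\le1}\|Y_y-\bar Y_y\|\le C\sqrt d\,\Big(\sqrt\ell+\varepsilon^{\frac12+\frac1{4p}}\Big)\le C\delta.\tag{16}$$
Taking $\xi=\bar Y_0$ proves (a).

**Step 4: total variation.** On $[0,1]$, switch off $\Delta$ when $Y$ first lies outside the region in (14). This changes the output with probability at most $Cd^{-1/2}$. The remaining perturbation of the drift has energy at most
$$Cd\int_0^1\eta(s)^2s^{-2}ds\le Cd(\ell+\varepsilon)^2\le C\delta^2.$$
By (G) and Pinsker's inequality, the conditional law of the modified output given $Y_1$ is within $C\delta$ of
$$\mathcal N\Big(\Phi(0,1)Y_1,\ \int_0^1\Phi(0,s)^2ds\Big).$$
The law of $\bar Y_0$ given $\bar Y_1$ is the same Gaussian with $\bar Y_1$ in place of $Y_1$. The common covariance is at least $cI$, so these two Gaussians are within $C\|Y_1-\bar Y_1\|$ in total variation. Now (16) and $d^{-1/2}\le\delta$ prove (b). ∎

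### C.3 Proof of Corollary 1

Proposition 1 and dominated convergence show that the integrated loss vanishes.

In the i.i.d. setting, $\max_i|s_{ii}-\tau|\to0$ in probability. Hence $G=\alpha_0\mathbf 1\mathbf 1^{\mathsf T}+\varphi(\tau)I+o(1)$. So $\Gamma$ differs from $I+\widehat\Sigma/\gamma$ by a bounded rank-one matrix plus $o(1)$, and thus by $o(\sqrt d)$ in Frobenius norm. The matrix square root is Lipschitz in that norm on matrices bounded below by $I$.

Theorem 1(a) therefore couples $\ell^{-1/2}(\widehat x_0-\mu)$ with $\xi'\sim\mathcal N(0,m_1(I+\widehat\Sigma/\gamma))$, up to an error $o_{\mathbb P}(\sqrt d)$. Since $\|\xi'\|^2/d=m_1(1+\tau/\gamma)+o_{\mathbb P}(1)$,
$$\widetilde x=\sqrt{\frac{\tau\gamma}{m_1(\tau+\gamma)}}\;\xi'+o_{\mathbb P}(\sqrt d).$$
The leading term has law $\mathcal N(0,\Sigma_\gamma)$. Both it and $\widetilde x$ have bounded fourth moments after division by $\sqrt d$, which gives the $W_2$ limit.

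For Gaussian data and $r\ge1$, we have $\|\widehat\Sigma-\Sigma\|\le Cr^{-1/2}$ with probability tending to one, and $\gamma\le C/r$. These constants do not depend on $r$. Thus
$$d^{-1}W_2^2\big(\mathcal N(0,\Sigma_\gamma),\pi_0\big)\le\|\Sigma_\gamma^{1/2}-\Sigma^{1/2}\|^2\le C/r,$$
and the triangle inequality concludes the proof. ∎

## D The infinite-time limit

**Proof of Theorem 2.** We fix $L\ge1$, split the trajectory at $\nu=\ell L$, and let $\mathsf t\to\infty$ before $L\to\infty$. Applying (5) with $F'=F^\bullet$ gives, at every level,
$$Q(F_{\mathsf t_t})\le C\sigma^2/\theta+C_d\sigma^4,\qquad\sup_{\mathsf s\le\mathsf t_t}\|F_{\mathsf s}\|_{\mathcal H}^2\le Cd+C_d\,\theta\sigma^2.\tag{17}$$
For $y\le L$ and large $\mathsf t$, (6) and (17) show that the norm bound in (7) holds. Hence Lemma 3 applies, with constants independent of $L$ and $T$.

**Step 1: arrival near a training point.** Let $Z$ be the Ornstein–Uhlenbeck process started from a uniformly chosen training point, so that $Z_t\sim\widehat\pi_t$. Its time reversal solves (1) with score $\nabla\log\widehat\pi_t$ and initial law $\widehat\pi_T$. We first compare it with the learned process started from $\widehat\pi_T$.

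By (G), the KL divergence down to $\nu=\ell L$ is at most the integral in $t$ of
$$E_t:=\mathbb E\|\sigma_t^{-2}\mathbf F_t(Z_t)-\nabla\log\widehat\pi_t(Z_t)\|^2.$$
The empirical score is the conditional mean of $-z/\sigma_t$. So $E_t$ is at most $\sigma_t^{-4}$ times the sum of $Q$ over an orthonormal basis. By (17),
$$E_t\le C_d(1+\sigma_t^{-2}\theta_t^{-1}).$$
For a small fixed $t_1$, the times $t\le t_1$ thus contribute at most $C_d(t_1+L^{-p})$.

For fixed $t>0$, we have $E_t\to0$ as $\mathsf t\to\infty$. Indeed, $\mathcal H$ is dense in $L^2(\widehat\pi_t)$ when $\alpha_k>0$ for all large $k$, and gradient flow then converges in that space to the empirical Bayes denoiser [LCP+26, Proposition 4 and Appendix F.1]. By dominated convergence on $[t_1,T]$, followed by $t_1\to0$, the divergence has limit superior at most $C_dL^{-p}$.

To restore the Gaussian initial law, weight both path laws by the density $\zeta=d\mathcal N(0,I)/d\widehat\pi_T$ evaluated at time $T$. For every $R$, their new total variation distance is at most $R$ times the old one plus $\mathbb E[\zeta\mathbf 1_{\zeta>R}]$. It therefore still vanishes in the iterated limit.

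The weighted law of $(Z_0,Z_t)$ has density $\mathbb E[\zeta\mid Z_s,\,s\le t]$ relative to the unweighted law. As $t\downarrow0$, this converges in $L^1$ to $\mathbb E[\zeta\mid Z_0]$, by reverse martingale convergence and Blumenthal's law. Also $\mathbb E[\zeta\mathbf 1_{Z_0=x_i}]=\varpi_i$. Consequently
$$\lim_{L\to\infty}\limsup_{\mathsf t\to\infty}\operatorname{TV}\Big(\operatorname{Law}(U_{\ell L}),\ \sum_i\varpi_i\,\mathcal N(x_i,\ell LI)\Big)=0.\tag{18}$$
As $L\to\infty$, we have $\Phi(L,s)=(L/s)(I+o(1))$ uniformly in $s\ge L$. So $\Lambda(L)/L\to I$, and we may replace $LI$ by $\Lambda(L)$ in (18).

**Step 2: linearization at that point.** Put $J_i(y)=\mathbb E\nabla\mathbf F_t(u_i)$, and let $Y^i$ solve
$$dY^i=y^{-1}J_i(y)Y^i|dy|+dB,\qquad Y^i_L\sim\mathcal N(0,\Lambda(L)).$$
By (6), $\|J_i(y)\|\le C_dy^p$. The covariance of $Y^i$ is thus at most $C_{d,L}I$, uniformly in $\mathsf t$.

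Lemma 3, the bound (6) and Taylor's theorem give
$$\|\mathbf F_t(\rho_tx_i)\|\le C_d\sigma_t^2,\qquad\|\nabla\mathbf F_t(\rho_tx_i)-J_i\|\le C_d\sigma_t\theta_t,\qquad\|\nabla^2\mathbf F_t(u)\|\le C_d\theta_te^{C\|u\|^2/d}.$$
Hence, at a point $Y$, the drift of $(U_{\ell y}-x_i)/\sqrt\ell$ differs from $y^{-1}J_i(y)Y$ by at most
$$C_{d,L}\sqrt\ell\,(1+y^{p-1})(1+\|Y\|^2)\,e^{C\ell\|Y\|^2}.$$
Since $p>1/2$, the expected energy of this difference along $Y^i$ is $O_{d,L}(\ell)$. By (G) and (18), the total variation distance between $\operatorname{Law}(\widehat x_0)$ and $\sum_i\varpi_i\mathcal N(x_i,\ell\operatorname{Cov}Y^i_0)$ vanishes in the iterated limit.

**Step 3: comparison with the miniature.** For a unit vector $v$ and $F=\langle v,\mathbf F_t\rangle$,
$$J_i^{\mathsf T}v=\mathcal DF+\big(\mathbb E\nabla g(u_i)-\mathcal Dg\big).$$
By Lemma 1(a), the bracket has mean square over $i$ at most $C\varepsilon(1\wedge\theta)^2$. Lemma 3 and (11) give
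$$\|\mathcal DF+A(y)v\|\le C\ell y+C\varepsilon(1\wedge\theta).$$

For $y\ge1$ there is a second bound. Projecting each residual onto linear functions of $z$ and using (17),
$$\frac1n\sum_i\|J_i^{\mathsf T}v+v\|^2\le\frac{Q(F)}{\sigma^2}\le Cy^{-p}+C_d\ell y.$$
Also $\|I-A(y)\|^2\le Cy^{-p}$. Summing these estimates over an orthonormal basis gives, for all $y\le L$,
$$\frac1n\sum_i\|J_i(y)+A(y)\|_{\mathrm F}^2\le Cd\min\{\varepsilon y^{2p},\ \varepsilon,\ y^{-p}\}+C_d\ell y^2.$$

The processes $\bar Y$ and $Y^i$ have the same law at $y=L$. Apply (G) along $\bar Y$ and use (10):
$$\limsup_{\mathsf t\to\infty}\frac1n\sum_i\operatorname{KL}\big(\operatorname{Law}\bar Y_0\,\|\,\operatorname{Law}Y^i_0\big)\le Cd\int_0^\infty\min\{\varepsilon y^{2p},\varepsilon,y^{-p}\}\frac{1+y}{y^2}\,dy.$$
The right side is at most $Cd\varepsilon\log(1/\varepsilon)\le C\log^2d$, and it does not depend on $L$.

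Finally, let $L=L(\mathsf t)$ tend to infinity slowly enough that the conclusions of Steps 2 and 3 both persist. Set $\Gamma_{i,\mathsf t}=\operatorname{Cov}Y^i_0$. Since $\bar Y_0\sim\mathcal N(0,m_p\Gamma^{1/p})$, both claims follow. ∎
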